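# The best approximation ratio of solver-based algorithms for min-ordering problems with discretely bounded uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-ordering scalarization of a multi-objective uncertain combinatorial problem is NP-hard if the $k$ objectives share a budget of $\Gamma$ deviating cost coefficients. We ask how well it can be approximated using only a solver for the deterministic single-objective problem. For fixed $k\ge2$ and a reference point that does not exceed the nominal ideal point, we determine the best ratio $\rho(k,\Gamma)$ attainable with polynomially many solver calls, for every $\Gamma\ge1$. It equals $\Gamma+1$ for $\Gamma<k$, drops from $k$ to about $\sqrt k$ at $\Gamma=k$, and equals $(\Gamma+1)/(\Gamma-k+2)$ for large $\Gamma$. We give an algorithm with this ratio and show that every smaller constant ratio requires $2^{\Omega(\sqrt n)}$ calls on instances with $n$ elements. Under the Small Set Expansion Hypothesis, every smaller constant ratio is also NP-hard to achieve for the directed minimum $s$–$t$ cut problem.

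*Keywords:* Multiple objective programming; Robust optimization; Combinatorial optimization; Scalarization; Approximation algorithms

## 1. Introduction

Bounded uncertainty owes much of its popularity to a theorem of Bertsimas and Sim (2003). If at most $\Gamma$ cost coefficients deviate from their nominal values, the min–max robust version of a combinatorial problem with $n$ elements reduces to $n+1$ deterministic problems. Any solver for the deterministic problem therefore also solves the robust one.

For several objectives, Raith, Schmidt, Schöbel, and Thom (2018) give each objective its own budget. Schmidt, Schöbel, and Thom (2019) let all objectives share one budget and introduce the *min-ordering problem*, which minimizes the worst case of the smallest weighted objective. Its solutions are set-based min–max robust weakly efficient in the sense of Ehrgott, Ide, and Schöbel (2014), and they include solutions that the weighted sum method misses. For a discrete budget, Schmidt et al. give a mixed-integer formulation and prove NP-hardness for two objectives and $\Gamma=1$. They do not study approximation. This leads to our question: *how much of the theorem of Bertsimas and Sim survives in approximate form, and how does the answer depend on the budget?*

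Related questions have been studied for a single objective. Min–max problems with $k$ scenarios are approximated within a factor $k$ by optimizing the average scenario (see Aissi, Bazgan, & Vanderpooten, 2009). Buchheim (2020) proves exponential lower bounds on the number of solver calls for general uncertainty sets. In min–max–min robustness, the inner minimum ranges over several prepared solutions instead of several objectives. That model is studied with a continuous budget by Chassein, Goerigk, Kurtz, and Poss (2019) and Tan and Gao (2026), and with a discrete budget by Goerigk, Kurtz, and Poss (2020). We know of no earlier approximation guarantee for the min-ordering problem.

We answer the question for every fixed number $k\ge2$ of objectives and every $\Gamma\ge1$, assuming that the reference point does not exceed the nominal ideal point. The best ratio attainable with polynomially many solver calls is an explicit rational number $\rho(k,\Gamma)$, which satisfies

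$$
\begin{aligned}
&\rho(k,\Gamma)=\Gamma+1 &&\text{if } \Gamma<k,\\
&\sqrt{\tfrac{k}{\Gamma-k+1}}\le\rho(k,\Gamma)<1+\sqrt{\tfrac{k}{\Gamma-k+1}} &&\text{if } k\le\Gamma<2k,\\
&\rho(k,\Gamma)=\tfrac{\Gamma+1}{\Gamma-k+2} &&\text{if } \Gamma\ge\max\{k,\,k(k-2)\}.
\end{aligned}
$$

The first line reflects the familiar factor for min–max problems with $\Gamma+1$ scenarios. The main contribution is the range $\Gamma\ge k$, where a larger budget makes approximation easier. With 100 objectives, the best ratio is $100$ for $\Gamma=99$ and $10$ for $\Gamma=100$. In the latter case the weighted sum method, the max-ordering method and the continuous relaxation of the budget can all still lose a factor arbitrarily close to $100$.

Section 2 collects notation and two known facts. In Section 3 we define and evaluate $\rho(k,\Gamma)$. Section 4 contains the algorithm, and Section 5 the matching lower bounds.

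## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$, $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $a^+=\max\{a,0\}$. Binary vectors are identified with sets.

### 2.1. The min-ordering problem

**Definition 1** (Schmidt et al., 2019)**.** Let $\emptyset\neq\mathcal X\subseteq\{0,1\}^n$, nominal costs $\hat c\in\mathbb Q^{k\times n}$, nonnegative interval lengths $\delta\in\mathbb Q^{k\times n}$ and an integer $0\le\Gamma\le kn$ be given. The *discretely bounded uncertainty set* is

$$\mathcal U^d:=\Big\{c:\ c_{i,j}=\hat c_{i,j}+\beta_{i,j}\delta_{i,j},\ \beta\in\{0,1\}^{k\times n},\ \sum_{i,j}\beta_{i,j}\le\Gamma\Big\}.$$

Let $z_i(x,c):=\sum_j c_{i,j}x_j$. For a reference point $r\in\mathbb Q^k$ and positive weights $\lambda\in\mathbb Q^k$, the *min-ordering problem* is

$$(\text{P-min})\qquad \alpha^*:=\min_{x\in\mathcal X}\alpha(x),\qquad \alpha(x):=\max_{c\in\mathcal U^d}\min_{i\in[k]}\lambda_i\big(z_i(x,c)-r_i\big).$$

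Approximation ratios need nonnegative objective values. Throughout the paper we assume

$$r_i\le z_i(x,\hat c)\qquad\text{for all } x\in\mathcal X,\ i\in[k].\tag{A}$$

This holds, for example, if $r$ is the nominal ideal point, or if $r=0$ and $\hat c\ge0$.

**Definition 2.** A *solver* returns a minimizer of $d^Tx$ over $\mathcal X$ for any given $d\in\mathbb Q^n$. An algorithm is *solver-based* if it accesses $\mathcal X$ only through a solver. It has *ratio* $\rho$ if it returns $x\in\mathcal X$ with $\alpha(x)\le\rho\alpha^*$.

Multiplying row $i$ of $\hat c$, $\delta$ and $r$ by $\lambda_i$, we may assume $\lambda=(1,\dots,1)^T$. For $l\in\mathbb N_0$, let $f_i(x,l)$ be $z_i(x,\hat c)-r_i$ plus the sum of the $\min\{l,n\}$ largest numbers $\delta_{i,j}x_j$, $j\in[n]$. This is the worst value of objective $i$ under $l$ deviations, so

$$\alpha(x)=\max\Big\{\min_{i\in[k]}f_i(x,N_i):\ N\in\mathbb N_0^k,\ \sum_i N_i\le\Gamma\Big\}.\tag{1}$$

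By Schmidt et al. (2019, Theorem 27), $\alpha(x)$ is the $(\Gamma+1)$-st smallest of the numbers $f_i(x,l)$ with $i\in[k]$ and $0\le l\le\Gamma$. It can thus be computed in polynomial time. We use their theorem in the following form.

**Lemma 3.** *We have $\alpha(x)\le a$ if and only if there are $S\subseteq[k]$ and $b\in\mathbb N_0^S$ with $\sum_{i\in S}(b_i+1)=\Gamma+1$ and $f_i(x,b_i)\le a$ for all $i\in S$.*

*Proof.* Given such $S$ and $b$, every $N$ in (1) has $N_i\le b_i$ for some $i\in S$, so $\alpha(x)\le a$.

Conversely, let $\alpha(x)\le a$, and let $p_i$ count the $l\in\{0,\dots,\Gamma\}$ with $f_i(x,l)\le a$. If $\sum_ip_i\le\Gamma$, then $N=p$ in (1) gives $\alpha(x)>a$. Hence we can decrease the $p_i$ until their sum is $\Gamma+1$. Now take $S=\{i:p_i>0\}$ and $b_i=p_i-1$. □

For $\theta\ge0$ we define

$$u_i(x,\theta):=-r_i+\sum_{j\in[n]}\big(\hat c_{i,j}+(\delta_{i,j}-\theta)^+\big)x_j .$$

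This function is affine in $x$, and it is nonnegative on $\mathcal X$ by (A).

**Lemma 4** (Bertsimas & Sim, 2003)**.** *For all $x$, $i$, $l$ and $\theta\ge0$ we have $f_i(x,l)\le l\theta+u_i(x,\theta)$. Equality holds for some $\theta\in\{0,\delta_{i,1},\dots,\delta_{i,n}\}$.*

*Proof.* The inequality follows from $\delta_{i,j}x_j\le\theta+(\delta_{i,j}-\theta)^+x_j$. For equality, let $\theta$ be the $(l+1)$-st largest of the numbers $\delta_{i,j}x_j$, or $0$ if $l\ge n$. □

### 2.2. Solutions found with other scalarizations

One might try to approximate (P-min) by solving a different scalarized problem. The next example limits this approach.

**Example 5.** Let $k\ge2$, $\Gamma\ge1$, $0<\varepsilon<1$, $r=0$ and $\mathcal X=\{x^1,x^2\}$. Solution $x^1$ consists of $\Gamma$ elements with nominal costs $0$ and interval lengths $(1,H,\dots,H)^T$, where $H$ is large. Solution $x^2$ is one further element, with certain cost $\Gamma-\varepsilon$ in every objective. Then

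$$\alpha(x^1)=(\Gamma-k+1)^+,\qquad \alpha(x^2)=\Gamma-\varepsilon .$$

If $\beta$ may be fractional, the budget can be split among the objectives in proportion to $(1,1/H,\dots,1/H)$. This raises every objective of $x^1$ to $\Gamma/(1+(k-1)/H)>\Gamma-\varepsilon$. Hence $x^2$ is the unique optimum under continuously bounded uncertainty.

This fractional scenario lies in the convex hull of $\mathcal U^d$. Therefore every nonzero nonnegative weighted sum of the objectives, including each single objective, has a smaller worst case over $\mathcal U^d$ for $x^2$ than for $x^1$. So the weighted sum and max-ordering methods also return $x^2$, whatever their parameters.

None of the three approaches has a finite ratio for $\Gamma<k$, or a ratio below $\Gamma/(\Gamma-k+1)$ for $\Gamma\ge k$.

## 3. The threshold $\rho(k,\Gamma)$

From now on, $k\ge2$ and $\Gamma\ge1$.

**Definition 6.** A *profile* of length $s\in[k]$ is a pair $(b,m)\in\mathbb N_0^s\times\mathbb N^s$ with $\sum_i(b_i+1)=\Gamma+1$. With $|m|:=\sum_im_i$ and $m_i/0:=\infty$, its *value* is

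$$v(b,m):=\min\Big\{\frac{m_1}{b_1},\dots,\frac{m_s}{b_s},\ \frac{|m|}{|m|-s+1}\Big\}.$$

We define $\rho(k,\Gamma)$ as the largest value of a profile.

Every profile has value $v\le s$, and replacing each $m_i$ by $\max\{1,\lceil vb_i\rceil\}$ does not decrease the value. So only finitely many profiles matter, and the maximum exists. The profile $b=(\Gamma)$, $m=(\Gamma)$ shows that $\rho(k,\Gamma)\ge1$.

Both the algorithm and the lower bounds use the following reformulation. For $\kappa\in[0,1]$ put $\nu_i:=b_i+(1-\kappa)m_i$. Since $\sum_ib_i=\Gamma+1-s$,

$$\kappa\, v(b,m)\ge1\iff \nu_i\le m_i\ \text{ for all } i\in[s]\quad\text{and}\quad\sum_i\nu_i\le\Gamma.\tag{2}$$

**Theorem 7.** *Let $B:=\Gamma-k+1$.*

1. *If $\Gamma<k$, then $\rho(k,\Gamma)=\Gamma+1$.*
2. *If $k\le\Gamma<2k$, then*
$$\rho(k,\Gamma)=1+\max_{g\in\mathbb N}\min\Big\{g,\frac{k-1}{Bg+1}\Big\},$$
*and $\sqrt{k/B}\le\rho(k,\Gamma)<1+\sqrt{k/B}$.*
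3. *If $\Gamma\ge k$, then $\rho(k,\Gamma)\le\frac{\Gamma+1}{\Gamma-k+2}$. Equality holds if also $\Gamma\ge k(k-2)$.*

*Proof.* Every profile has $v\le s\le\Gamma+1$. For $\Gamma<k$, this bound is attained by $s=\Gamma+1$, $b=0$ and $m=(1,\dots,1)$. This proves part 1.

Let $\Gamma\ge k$. With $G:=\sum_i(m_i-1)$, the last term in the definition of $v$ equals $1+(s-1)/(G+1)$. If $s<k$, some $b_i$ is positive. Decreasing it by one and appending the coordinate $(b_{s+1},m_{s+1})=(0,1)$ does not decrease $v$. We may therefore restrict attention to $s=k$, where $\sum_ib_i=B$.

For part 2, note that $1\le B\le k$. The profile with $B$ coordinates $(1,g+1)$ and $k-B$ coordinates $(0,1)$ has value $1+\min\{g,(k-1)/(Bg+1)\}$. Conversely, take a profile of value $v>1$ and put $g=\lceil v\rceil-1$. From $m_i\ge vb_i$, $v>g$ and $m_i\ge1$ we get $m_i-1\ge gb_i$, so $G\ge gB$. Hence $v-1\le\min\{g,(k-1)/(Bg+1)\}$, which proves the formula.

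The two terms of this minimum have product less than $k/B$, which gives the upper estimate. For the lower estimate take $g=\lfloor\sqrt{k/B}\rfloor$ and use

$$\frac{k-1}{Bg+1}\ge\frac{k-1}{\sqrt{kB}+1}\ge\sqrt{k/B}-1 .$$

For part 3, a profile with $v>1$ has $m_i\ge b_i+1$ for all $i$. Thus $G\ge B$ and

$$v\le1+\frac{k-1}{B+1}=\frac{\Gamma+1}{\Gamma-k+2}.$$

Let $q=\lfloor\Gamma/k\rfloor$. Since $B\le qk$, there is a profile with $b_i\le q$ and $m_i=b_i+1$ for all $i$. It has $G=B$ and $m_i/b_i\ge1+1/q$. If $q\ge k-2$, then $B+1\ge qk-k+2\ge q(k-1)$, so this profile attains the bound. □

**Example 8.** Theorem 7 gives the following values of $\rho(k,\Gamma)$.

| | $\Gamma=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $k=2$ | 2 | 3/2 | 4/3 | 5/4 | 6/5 | 7/6 | 8/7 | 9/8 | 10/9 |
| $k=3$ | 2 | 3 | 2 | 5/3 | 3/2 | 7/5 | 4/3 | 9/7 | 5/4 |
| $k=4$ | 2 | 3 | 4 | 2 | 2 | 7/4 | 8/5 | 3/2 | 10/7 |
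| $k=7$ | 2 | 3 | 4 | 5 | 6 | 7 | 3 | 11/5 | 2 |

## 4. A solver-based algorithm with ratio $\rho(k,\Gamma)$

We fix a target $T>0$ and look for a solution with $\alpha(x)<T$. By (1), this means that more than $\Gamma$ deviations are needed to raise all objectives to $T$. Chassein et al. (2019) use a similar count, called resistance, to prune an enumeration. We bound the count from below by affine functions of $x$, which the solver can maximize.

### 4.1. Bounding the number of deviations in one objective

If $N$ deviations raise objective $i$ to $T$, then $N\theta+u_i(x,\theta)\ge T$ by Lemma 4. We use both this inequality and its mixed-integer rounding (Nemhauser & Wolsey, 1990). For $\theta>0$ let

$$\mu:=\lceil T/\theta\rceil,\qquad \sigma:=T-(\mu-1)\theta\in(0,\theta],\qquad W(\theta,T):=\{1/\theta,\ 1/\sigma\}.$$

The next lemma shows that one of the two inequalities always yields a term of the form occurring in (2).

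**Lemma 9.** *Let $\kappa\in[0,1]$, $b\in\mathbb N_0$ and $u^*\ge0$ satisfy $b\theta+u^*\le\kappa T$. Then there are $w\in W(\theta,T)$ and $m\in\mathbb N$ with $b\le\kappa m$ such that*

$$N+w(u-u^*)\ge b+(1-\kappa)m$$

*for all $N\in\mathbb N_0$ and $u\ge0$ with $N\theta+u\ge T$.*

*Proof.* Suppose first that $b<\kappa(\mu-1)$. Then $\mu\ge2$, and we take $m=\mu-1$ and $w=1/\theta$. We obtain

$$N+\frac{u-u^*}{\theta}\ge\frac{T-(\kappa T-b\theta)}{\theta}=b+(1-\kappa)\frac T\theta\ge b+(1-\kappa)m .$$

Suppose now that $b\ge\kappa(\mu-1)$. We take $m=\mu$ and $w=1/\sigma$. Since $u^*\ge0$, we have $b\le\kappa T/\theta\le\kappa m$. We claim that

$$N+u/\sigma\ge\mu.\tag{3}$$

For $N\ge\mu$ this follows from $u\ge0$. For $N<\mu$ it follows from

$$u\ge T-N\theta=\sigma+(\mu-1-N)\theta\ge(\mu-N)\sigma .$$

Next, substituting $T=\sigma+(\mu-1)\theta$ gives

$$(\kappa\mu-b)\sigma-(\kappa T-b\theta)=(\theta-\sigma)\big(b-\kappa(\mu-1)\big)\ge0 .$$

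Hence $u^*/\sigma\le\kappa\mu-b$. Subtracting this from (3) completes the proof. □

### 4.2. The algorithm

**Definition 10.** The list $L(T)$ contains one optimal solution of each of the following problems:

(a) $\min_{x\in\mathcal X}u_i(x,0)$, for every $i\in[k]$;

(b) $\min_{x\in\mathcal X}\sum_{i\in S}w_iu_i(x,\theta_i)$, for every nonempty $S\subseteq[k]$ and every choice of $\theta_i\in\{\delta_{i,1},\dots,\delta_{i,n}\}\setminus\{0\}$ and $w_i\in W(\theta_i,T)$ for $i\in S$.

These are at most $k+(2n+1)^k$ deterministic single-objective problems.

**Lemma 11.** *If $T>\rho(k,\Gamma)\,\alpha^*$, then $L(T)$ contains a solution $x$ with $\alpha(x)<T$.*

*Proof.* Let $x^*$ be optimal and put $\kappa:=\alpha^*/T\in[0,1)$. Lemmas 3 and 4 give $S$, $b$ and $\theta_i\in\{0,\delta_{i,1},\dots,\delta_{i,n}\}$ with $\sum_{i\in S}(b_i+1)=\Gamma+1$ and

$$b_i\theta_i+u_i(x^*,\theta_i)\le\kappa T\qquad\text{for all } i\in S.$$

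If $\theta_i=0$ for some $i\in S$, the solution $x$ of the corresponding problem (a) satisfies

$$\alpha(x)\le f_i(x,\Gamma)\le u_i(x,0)\le u_i(x^*,0)<T.$$

Otherwise, apply Lemma 9 to each $i\in S$ with $u^*=u_i(x^*,\theta_i)$. This gives $w_i\in W(\theta_i,T)$ and $m_i\in\mathbb N$ with $b_i\le\kappa m_i$. Let $x\in L(T)$ solve problem (b) for these parameters.

Assume that $\alpha(x)\ge T$. By (1) and Lemma 4, there is $N\in\mathbb N_0^k$ with $\sum_iN_i\le\Gamma$ and $N_i\theta_i+u_i(x,\theta_i)\ge T$ for all $i\in S$. Using first the optimality of $x$ and then Lemma 9, we get

$$\Gamma\ \ge\ \sum_{i\in S}\Big(N_i+w_i\big(u_i(x,\theta_i)-u_i(x^*,\theta_i)\big)\Big)\ \ge\ \sum_{i\in S}\big(b_i+(1-\kappa)m_i\big).$$

So the profile $(b,m)$ satisfies the right-hand side of (2). It follows that $\kappa\,\rho(k,\Gamma)\ge1$, which contradicts the choice of $T$. □

**Theorem 12.** *Under assumption (A), (P-min) has a solver-based algorithm with ratio $\rho(k,\Gamma)$. For fixed $k$, its number of solver calls and its remaining running time are polynomial in the input size, even if $\Gamma$ is part of the input.*

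*Proof.* Scale the data to integers and obtain some $x^0\in\mathcal X$ from the solver. We maintain integers $T^-<T^+$ and a solution $\bar x$ with

$$T^-\le\rho(k,\Gamma)\,\alpha^*\qquad\text{and}\qquad\alpha(\bar x)<T^+ .$$

Initially $T^-=0$, $T^+=\alpha(x^0)+1$ and $\bar x=x^0$.

While $T^+-T^->1$, compute $L(T)$ for $T=\lfloor(T^-+T^+)/2\rfloor$. If it contains $x$ with $\alpha(x)<T$, set $T^+:=T$ and $\bar x:=x$. Otherwise set $T^-:=T$, which is justified by Lemma 11.

After at most $\lceil\log_2(\alpha(x^0)+1)\rceil$ rounds we have $\alpha(\bar x)\le T^+-1=T^-\le\rho(k,\Gamma)\,\alpha^*$. □

**Remark 13.** If both $k$ and $\Gamma$ are part of the input, no finite ratio is attainable in polynomial time unless P = NP, even for shortest paths. Take a graph on $[k]$. For each edge $\{i,i'\}$, create two parallel arcs whose certain cost vectors are the $i$-th and the $i'$-th unit vector. Put these pairs in series, and add a last arc with nominal cost $0$ and interval length $1$ in all objectives. For $r=0$, Lemma 3 shows that $\alpha(x)=0$ if and only if at least $\Gamma+1$ objectives of $x$ have nominal cost $0$. Such a path exists if and only if the graph has an independent set of size $\Gamma+1$.

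## 5. Lower bounds

In this section $k$ and $\Gamma$ are fixed, and $\rho:=\rho(k,\Gamma)$. All instances have nonnegative costs, $r=0$ and $\lambda=(1,\dots,1)^T$, so they satisfy (A).

### 5.1. Instances from profiles

We read the vector $\nu$ in (2) as an average of integral distributions of the budget. This turns an optimal profile into a reduction from min–max problems.

**Lemma 14.** *There is $R=R(k,\Gamma)\in\mathbb N$ with the following property. Let $y_1,\dots,y_R$ be linear functions on $\{0,1\}^{n'}$ with nonnegative rational coefficients, and let $Y(x):=\max_\ell y_\ell(x)$. Add $\Gamma$ elements that belong to every solution. Then one can compute in polynomial time $\hat c$ and $\delta$ such that*

$$\min\{1,Y(x)\}\ \le\ \alpha(x)\ \le\ \frac{\max\{1,R\,Y(x)\}}{\rho}\qquad\text{for all } x\in\{0,1\}^{n'}.$$

*Proof.* Let $(b,m)$ be a profile of length $s$ and value $\rho$, and let $\kappa=1/\rho$. By (2), the rational vector $\nu=b+(1-\kappa)m$ lies in the polytope

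$$\Big\{N\in\mathbb R^s:\ 0\le N_i\le m_i\ \text{ for all } i,\ \ \sum_iN_i\le\Gamma\Big\}.$$

This polytope is integral. Hence $\nu=\frac1R\sum_{\ell=1}^RN^\ell$ for some $R$ and some integer points $N^\ell$ of the polytope, with repetitions allowed.

For $i\le s$, define the nominal costs by

$$z_i(x,\hat c):=\sum_{\ell\in[R]}\Big(1-\frac{N_i^\ell}{m_i}\Big)y_\ell(x),$$

and give each added element the interval length $1/m_i$ in objective $i$. For $i>s$, give one added element nominal cost $1$ in objective $i$. All other entries of $\hat c$ and $\delta$ are zero.

Choose $\ell$ with $y_\ell(x)=Y(x)$. For $i\le s$ we have

$$f_i(x,N_i^\ell)\ge\Big(1-\frac{N_i^\ell}{m_i}\Big)Y(x)+\frac{N_i^\ell}{m_i}\ge\min\{1,Y(x)\},$$

and for $i>s$ we have $f_i(x,0)=1$. The lower bound follows from (1).

For $i\le s$, the nonnegative coefficients $1-N_i^\ell/m_i$ sum to $R(1-\nu_i/m_i)=R(\kappa-b_i/m_i)$. Therefore

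$$f_i(x,b_i)\le R\,Y(x)\Big(\kappa-\frac{b_i}{m_i}\Big)+\frac{b_i}{m_i}\le\kappa\max\{1,R\,Y(x)\}.$$

The upper bound follows from Lemma 3 with $S=[s]$. □

**Example 15.** For $k=\Gamma=2$, the profile $b=(1,0)$, $m=(2,1)$ has value $\rho=3/2$. The vector $\nu=(5/3,1/3)$ is the average of $(2,0)$, $(2,0)$ and $(1,1)$, and the interval lengths are $(1/2,1)$. Solutions with nominal costs $(0,1)$ or $(1/2,0)$ have $\alpha=1$. A solution with nominal costs $(1/6,2/3)$ has $\alpha=2/3$, although this point is a convex combination of the other two.

### 5.2. Solver-based algorithms

We now hide a solution of the kind in Example 15 from the solver.

**Theorem 16.** *Let $k\ge2$, $\Gamma\ge1$ and $\varepsilon>0$. Consider a possibly randomized solver-based algorithm that achieves ratio $\rho(k,\Gamma)-\varepsilon$ with probability at least $1/2$, for every instance satisfying (A) and every solver. Then, for infinitely many $n$, it makes $2^{\Omega(\sqrt n)}$ solver calls in the worst case.*

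*Proof.* Take $R$ from Lemma 14, and $\eta\in(0,1)$ with $(1-\eta)\rho>\rho-\varepsilon$. For a large integer $q$, put $t=\lfloor\eta q\rfloor$ and $P=R(q-t)$. The ground set consists of the blocks $E_\ell=\{\ell\}\times[q]\times[q]$ for $\ell\in[R]$, and we set $y_\ell(x)=|x\cap E_\ell|/P$. For a map $h:[q]\to[q]$ let

$$H_h:=\{(\ell,j,h(j)):\ell\in[R],\,j\in[q]\},\qquad \mathcal X_h:=\{x:\ Y(x)\ge1\ \text{ or }\ x\supseteq H_h\}.$$

Lemma 14 gives an instance with $n=Rq^2+\Gamma$ whose costs do not depend on $h$. We suppress the $\Gamma$ added elements. We have

$$\alpha(H_h)\le\frac{q}{(q-t)\rho}\le\frac1{(1-\eta)\rho},$$

whereas $Y(x)\ge1$ implies $\alpha(x)\ge1$. So a successful output satisfies $Y(x)<1$ and $x\supseteq H_h$.

Choose $h$ uniformly at random. Say that a set $C\subseteq E_\ell$ with $|C|\le P$ *exposes* $h$ if $|C\cap H_h|\ge t$. The $q$ events $(\ell,j,h(j))\in C$ are independent, and their probabilities $p_j$ sum to $|C|/q\le R$. Hence a fixed $C$ exposes $h$ with probability at most

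$$\sum_{J\subseteq[q],\,|J|=t}\ \prod_{j\in J}p_j\le\frac{R^t}{t!}.\tag{4}$$

For a query $d$, let $C_\ell$ consist of the $P$ elements of $E_\ell$ that are cheapest with respect to $d^+$, with ties broken in a fixed order. The *default answer* is the union of the $d^+$-cheapest of the sets $C_\ell$ with all elements of negative cost. It is feasible and does not depend on $h$.

We claim that the default answer is optimal over $\mathcal X_h$ if no $C_\ell$ exposes $h$. It suffices to show $d^+(x)\ge\min_\ell d^+(C_\ell)$ for all $x\in\mathcal X_h$. This is clear if $Y(x)\ge1$. Otherwise $x\supseteq H_h$, so $x$ has at least $q-t$ elements in each $E_\ell\setminus C_\ell$. With $\omega_\ell$ the largest value of $d^+$ on $C_\ell$, we get

$$d^+(x)\ge(q-t)\sum_\ell\omega_\ell\ge P\min_\ell\omega_\ell\ge\min_\ell d^+(C_\ell).$$

Let the solver return the default answer whenever it is optimal. Suppose that the algorithm makes at most $K$ calls. Fix its random bits and run it with default answers, stopping it if it exceeds $K$ calls. This run is independent of $h$. Collect its at most $KR$ sets $C_\ell$, and add the set $x\cap E_1$ if it outputs $x$ with $Y(x)<1$.

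If none of these sets exposes $h$, then the run on $\mathcal X_h$ is the same run, and it is unsuccessful. By (4), the success probability is at most $(KR+1)R^t/t!$. Since $t=\Theta(\sqrt n)$, the theorem follows. □

### 5.3. The minimum cut problem

We next show that $\rho$ is also the threshold for a classical polynomially solvable problem, with no restriction to solver-based algorithms. Here we assume the *Small Set Expansion Hypothesis* (SSEH) of Raghavendra and Steurer (2010), which we use only through the following result. For a hypergraph $(V,F)$ with nonempty hyperedges, let $F(U)$ be the set of hyperedges contained in $U\subseteq V$.

**Lemma 17** (Manurangsi, 2017, Lemma 4)**.** *Assuming SSEH, for every $\zeta>0$ it is NP-hard to distinguish the following cases.*

- *(Yes) There is a bisection $(V_0,V_1)$ of $V$ with $|F(V_0)|,|F(V_1)|\ge(1/2-\zeta)|F|$.*
- *(No) Every $U\subseteq V$ with $|U|\le|V|/2$ has $|F(U)|\le\zeta|F|$.*

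Our reduction uses a layered graph. Bazzi and Norouzi-Fard (2015, Theorem 6) obtain layered graphs with the same kind of gap from a variant of the Unique Games Conjecture.

**Theorem 18.** *Assume SSEH, and let $k\ge2$, $\Gamma\ge1$ and $\varepsilon>0$ be fixed. For the minimum $s$–$t$ cut problem in directed graphs, it is NP-hard to approximate (P-min) within $\rho(k,\Gamma)-\varepsilon$.*

*Proof.* Take $R$ from Lemma 14, and $\eta\in(0,1)$ with $\rho(1-\eta)/(1+\eta)>\rho-\varepsilon$. Choose first $p\in\mathbb N$ large and then $\zeta>0$ small, so that

$$2p\zeta\le\eta\qquad\text{and}\qquad 2p\zeta+\lceil2^p/R\rceil(1/2+\zeta)^p\le(1+\eta)/R.\tag{5}$$

Given $(V,F)$, call tuples $e,e'\in F^p$ *adjacent* if $e_j\cap e'_j\ne\emptyset$ for all $j\in[p]$. Create node-disjoint *light* arcs $a(\ell,e)$ for $\ell\in[R]$ and $e\in F^p$. Add *heavy* arcs

- from the source to the tail of every $a(1,e)$,
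- from the head of $a(\ell,e)$ to the tail of $a(\ell+1,e')$ whenever $\ell<R$ and $e,e'$ are adjacent,
- from the head of every $a(R,e)$ to the sink.

The function $y_\ell$ has coefficient $1$ on heavy arcs, $|F|^{-p}$ on the light arcs of layer $\ell$, and $0$ elsewhere. Apply Lemma 14, realizing the added elements as $\Gamma$ arcs from the source to the sink. These arcs belong to every cut. The construction takes polynomial time.

*Yes case.* For $\pi\in\{0,1\}^p$ consider the class $F(V_{\pi_1})\times\dots\times F(V_{\pi_p})$. Each class has density at most $(1/2+\zeta)^p$ in $F^p$, and tuples in different classes are not adjacent. The tuples outside all classes have density at most $2p\zeta$.

Distribute the classes into $R$ groups of at most $\lceil2^p/R\rceil$ classes each. In layer $\ell$, delete the light arcs of the tuples in group $\ell$ and of the tuples outside all classes. A remaining source–sink path would stay in one class, but every class is deleted in some layer. So the deleted arcs, together with the added arcs, contain a cut $x$. By (5), $Y(x)\le(1+\eta)/R$. Lemma 14 gives $\alpha^*\le(1+\eta)/\rho$.

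*No case.* We first show, by induction on $p$, that any two subsets of $F^p$ of density greater than $p\zeta$ contain an adjacent pair with one tuple from each. For $p=1$, each subset covers more than half of $V$, so the claim holds. For $p>1$, consider in each subset the first coordinates whose fibre has density greater than $(p-1)\zeta$. These coordinates have density greater than $\zeta$ in $F$. Choose two that intersect, one from each subset, and apply the induction hypothesis to their fibres.

Now suppose that a cut $x$ has $Y(x)<1-2p\zeta$. It contains no heavy arc, and in every layer the light arcs outside $x$ have density greater than $2p\zeta$. Let $A_\ell$ be the set of tuples $e$ for which the head of $a(\ell,e)$ can be reached from the source without using $x$. Then $A_1$ has density greater than $p\zeta$.

If $A_\ell$ has density greater than $p\zeta$, the tuples adjacent to no member of $A_\ell$ have density at most $p\zeta$. Hence $A_{\ell+1}$ also has density greater than $p\zeta$. It follows that $A_R\ne\emptyset$, so the sink can be reached, which is a contradiction. Thus $Y(x)\ge1-\eta$ for every cut, and Lemma 14 gives $\alpha^*\ge1-\eta$.

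By the choice of $\eta$, an algorithm with ratio $\rho-\varepsilon$ distinguishes the two cases. □

**Remark 19.** For some other combinatorial problems, algorithms that use the structure of $\mathcal X$ do better. By Lemmas 3 and 4,

$$\alpha(x)=\min_{S,b,\theta}\ \max_{i\in S}\big(b_i\theta_i+u_i(x,\theta_i)\big),$$

where $S$ and $b$ range as in Lemma 3 and $\theta_i\in\{0,\delta_{i,1},\dots,\delta_{i,n}\}$. For fixed $k$, (P-min) therefore reduces to polynomially many deterministic max-ordering problems. If $\hat c\ge0$ and $r\le0$, the approximate Pareto sets of Papadimitriou and Yannakakis (2000) then give a fully polynomial-time approximation scheme for shortest paths and spanning trees.

## 6. Conclusion

For a fixed number of objectives and a reference point that does not exceed the nominal ideal point, polynomially many deterministic problems approximate the min-ordering problem with discretely bounded uncertainty within $\rho(k,\Gamma)$, and within no smaller constant. Under SSEH and P ≠ NP, the same number is the best polynomial-time ratio for directed minimum cuts. The ratio is largest at $\Gamma=k-1$, when the budget is one unit short of reaching every objective.

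The algorithm uses $O(n^k)$ solver calls for each target value, and we do not know how many are needed to attain the exact ratio. It is also open whether Theorem 18 holds without SSEH. Finally, Schmidt et al. (2019) suggest replacing the smallest objective by other order statistics. It would be interesting to find the corresponding thresholds and to see whether they drop in a similar way.

## References

Aissi, H., Bazgan, C., & Vanderpooten, D. (2009). Min–max and min–max regret versions of combinatorial optimization problems: A survey. *European Journal of Operational Research, 197*(2), 427–438.

Bazzi, A., & Norouzi-Fard, A. (2015). Towards tight lower bounds for scheduling problems. arXiv:1507.01906.

Bertsimas, D., & Sim, M. (2003). Robust discrete optimization and network flows. *Mathematical Programming, 98*, 49–71.

Buchheim, C. (2020). A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization. *Discrete Applied Mathematics, 285*, 591–593.

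Chassein, A., Goerigk, M., Kurtz, J., & Poss, M. (2019). Faster algorithms for min-max-min robustness for combinatorial problems with budgeted uncertainty. *European Journal of Operational Research, 279*(2), 308–319.

Ehrgott, M., Ide, J., & Schöbel, A. (2014). Minmax robustness for multi-objective optimization problems. *European Journal of Operational Research, 239*(1), 17–31.

Goerigk, M., Kurtz, J., & Poss, M. (2020). Min-max-min robustness for combinatorial problems with discrete budgeted uncertainty. *Discrete Applied Mathematics, 285*, 707–725.

Manurangsi, P. (2017). Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.

Nemhauser, G. L., & Wolsey, L. A. (1990). A recursive procedure to generate all cuts for 0–1 mixed integer programs. *Mathematical Programming, 46*, 379–390.

Papadimitriou, C. H., & Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS 2000* (pp. 86–92).

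Raghavendra, P., & Steurer, D. (2010). Graph expansion and the Unique Games Conjecture. In *Proceedings of STOC 2010* (pp. 755–764).

Raith, A., Schmidt, M., Schöbel, A., & Thom, L. (2018). Multi-objective minmax robust combinatorial optimization with cardinality-constrained uncertainty. *European Journal of Operational Research, 267*(2), 628–642.

Schmidt, M., Schöbel, A., & Thom, L. (2019). Min-ordering and max-ordering scalarization methods for multi-objective robust optimization. *European Journal of Operational Research, 275*(2), 446–459.

Tan, X., & Gao, C. (2026). Joint parameter decomposition and exact algorithms for min–max–min robust combinatorial optimization under budgeted uncertainty. arXiv:2612.32152.
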